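# Product-Form Cholesky Extrapolation and Superlinear Convergence of Interior Point Methods with Definable Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs that an interior point method converges superlinearly usually rely on a particular cone and on a regularity condition such as strict complementarity. We give one path-following method that needs neither. It applies to any self-concordant barrier and any linear objective with a nonempty bounded optimal set. It starts near the central path, works in exact arithmetic and retains a polynomial iteration bound. Its predictor extrapolates a product form of the Cholesky factor of the Hessian. We prove Q-superlinear convergence whenever the gradient of the barrier is definable in an o-minimal structure. This covers the second-order, semidefinite, hyperbolicity, power, exponential and quantum relative entropy cones. If the structure is polynomially bounded, the Q-order exceeds one. For a fixed definable barrier and fixed dimensions, reducing the barrier parameter by a factor $2^J$ takes $O(J/\log J)$ factorizations, and $O(\log J)$ in the polynomially bounded case, with constants independent of the data. Finally, we prove that no deterministic method using a bounded number of derivatives of the barrier has order greater than one on every definable barrier.

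**Key words.** Product-form Cholesky factorization, interior point methods, superlinear convergence, self-concordant barriers, o-minimal structures

## 1. Introduction

Interior point methods solve a convex problem to accuracy $\varepsilon$ with $O(\sqrt\nu\log(1/\varepsilon))$ Cholesky factorizations, given a self-concordant barrier with parameter $\nu$ and a well-centered starting point [20]. This theory treats linear programming (LP), second-order cone programming (SOCP), semidefinite programming (SDP) and nonsymmetric cones alike, but it yields only linear convergence. In this paper we ask whether superlinear convergence can be obtained in comparable generality.

For LP, quadratic convergence requires no regularity assumption [27]. For linear complementarity problems without a strictly complementary solution, the usual methods are not superlinear [16], but higher-order methods can exploit an expansion of the central path in $\sqrt\mu$, where $\mu$ is the barrier parameter [24]. The classical results for SDP assume strict complementarity [13], [14]. Without it, the central path of an SDP is analytic in some root of $\mu$ [2], and the recent preprint [15] uses such ramified expansions to address superlinear convergence for SDP. For more general cones, the closest work is that of Nesterov and Tunçel [19]. They assume a barrier with negative curvature, a sharp dual optimum, and a further boundedness condition along the central path. To our knowledge, no result free of regularity assumptions has been published for hyperbolicity, power, exponential or relative entropy cones. The barriers for the last three are in general not algebraic, so the theory of Puiseux expansions does not apply to them.

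Our starting point is the work of Goldfarb and Scheinberg [9] on SOCP. They write the Cholesky factor of the normal equations matrix as a product of triangular matrices. They prove that these matrices stay bounded as $\mu\to0$, provided the iterates are within $O(\mu)$ of a strictly complementary solution. We use a different product form, with one triangular factor for each halving of $\mu$. These factors are bounded for every self-concordant barrier, by a constant that does not depend on the data.

Triangularity makes the factors unique. Hence they are definable functions of $\mu$ whenever the barrier is definable in an o-minimal structure (see Section 2.1). A bounded definable function converges. We can therefore predict the central path far ahead by repeating the most recent factor. The method needs only gradients and Hessians, and it does not have to know any exponent, optimal face or description of the cone.

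Let $\varepsilon_k$ be the error in the objective at iteration $k$, and let $2^J$ be the required reduction in $\mu$. Assuming a nonempty bounded optimal set, a well-centered starting point and exact arithmetic, we prove the following.

1. For every definable barrier, $\varepsilon_{k+1}/\varepsilon_k\to0$, with a bounded average number of factorizations per iteration. In a polynomially bounded structure, $\varepsilon_{k+1}=O(\varepsilon_k^{1+\alpha})$ for some $\alpha>0$ (Theorem 2).
2. Uniformly over a definable family of problems, $O(J/\log J)$ factorizations suffice, and $O(\log J)$ suffice in a polynomially bounded structure (Theorem 3). For a class that includes exponential cone programs, a variant with more arithmetic between factorizations needs $O(J^{1-\delta})$ of them, for some $\delta>0$ (Theorem 4).
3. Consider any deterministic method that sees the barrier only through derivatives of bounded order. On some definable barrier in the plane, it needs $\Omega(\sqrt{J/\log J})$ evaluations to reach error $2^{-J}$. Even in polynomially bounded structures, it has no order greater than one that is valid for all barriers (Theorem 5).

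The constants in the second statement depend on the family, and so on the dimensions, and we do not estimate them. Bounds independent of some or all of the data are known for LP [1], [26]. A $\log\log(1/\varepsilon)$ dependence is known for semialgebraic problems through algebraic algorithms [22].

Definability has been used before to prove convergence of central paths [3], [10]. Multiplicative steps on symmetric cones appear in [21], and triangular scalings on homogeneous cones in [25]. Our predictor may be viewed as a matrix analogue of Aitken–Shanks extrapolation [23].

Section 2 describes the problem class. Section 3 introduces the product form and the method. Section 4 contains the analysis, and Section 5 constructs the examples that give the lower bounds.

## 2. Barrier problems

We consider the problem

$$
(D)\qquad \max\{\,b^Ty:\ y\in\bar\Omega\,\},
$$

where $b\ne0$ and $\Omega\subset\mathbf R^m$ is nonempty, open and convex. Throughout, we assume that the optimal set is nonempty and bounded.

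We are given a $\nu$-self-concordant barrier $f$ for $\Omega$, with $\nu\ge1$. Its Hessian $M(y)$ is positive definite. For a conic problem in dual form with cone barrier $\Psi$, we have $f(y)=\Psi(c-A^Ty)$, and $M=AFA^T$ is the normal equations matrix with $F=\nabla^2\Psi$.

We write $\|v\|_y=(v^TM(y)v)^{1/2}$ and denote the dual norm by $\|\cdot\|_y^*$. Norms without a subscript are Euclidean or spectral. The central path $y(\mu)$ and the Newton decrement are defined by

$$
\nabla f(y(\mu))=b/\mu,\qquad \lambda(y,\mu)=\|\nabla f(y)-b/\mu\|_y^*.
$$

The value $b^Ty(\mu)$ increases as $\mu$ decreases, and it is within $\nu\mu$ of the optimum.

We use the following standard facts [18, Chapter 4]. Let $y\in\Omega$ and $r=\|z-y\|_y$. If $r<1$, then $z\in\Omega$ and

$$
(1-r)^2M(y)\preceq M(z)\preceq(1-r)^{-2}M(y). \tag{1}
$$

For every $z\in\Omega$,

$$
(\nabla f(z)-\nabla f(y))^T(z-y)\ge\frac{r^2}{1+r},\qquad \nabla f(y)^T(z-y)\le\nu,\qquad \|\nabla f(y)\|_y^*\le\sqrt\nu. \tag{2}
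$$

Now put $\lambda=\lambda(y,\mu)$ and $r=\|y-y(\mu)\|_{y(\mu)}$, and let $y^+$ be the result of a Newton step from $y$. Then

$$
\lambda\le\tfrac14\ \Rightarrow\ r\le2\lambda,\ \ \lambda(y^+,\mu)\le2\lambda^2;\qquad\quad r\le\tfrac14\ \Rightarrow\ \lambda\le2r. \tag{3}
$$

In particular, a point with $\lambda\le1/4$ has objective error at most $2\nu\mu$. From such a point, the standard short-step method halves $\mu$ and restores $\lambda\le 1/4$ in $O(\sqrt\nu)$ Newton steps.

By a *factorization* we mean a test of whether $y\in\Omega$, followed, if it is, by the evaluation of $\nabla f(y)$, $M(y)$ and the Cholesky factor of $M(y)$.

### 2.1. Definable barriers

An *o-minimal structure* is a collection of subsets of the spaces $\mathbf R^n$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its only subsets of $\mathbf R$ are finite unions of points and intervals. A function is definable if its graph is. The structure is *polynomially bounded* if every definable function of one variable is bounded by a power of that variable near $+\infty$.

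We need three standard properties [6, Chapters 3, 6 and 7].

- Sets described by first-order formulas in definable sets are definable. In particular, derivatives of definable functions are definable.
- *Uniform monotonicity.* If $g_\theta(\mu)$ is definable in $(\theta,\mu)$, then a number of points bounded independently of $\theta$ divides $(0,\infty)$ into open intervals on which $g_\theta$ is continuous, is constant or strictly monotone, and has constant sign.
- *Definable choice.* A definable family of nonempty sets has a definable selection.

We call a barrier *definable* if $\nabla f$ is definable. A family of problems $(\Omega_\theta,f_\theta,b_\theta)$ with common $m$ and $\nu$ is definable if the maps $(\theta,y)\mapsto\nabla f_\theta(y)$ and $\theta\mapsto b_\theta$ are. For a fixed definable cone barrier, all data $(A,b,c)$ of given dimensions that satisfy our assumptions form such a family.

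Table 1 lists examples. The structures in it are described in [7]. The structure $\mathbf R_{\rm an}$ contains the restrictions to closed cubes of functions analytic near those cubes, and the subscript "exp" means that the exponential function is added.

**Table 1.** Definable barriers

| Barrier | Structure | Polynomially bounded |
|---|---|---|
| LP, SOCP, SDP, hyperbolicity cones [11] | semialgebraic | yes |
| Power cones with fixed real exponents [4] | $\mathbf R_{\rm an}$ with real powers | yes |
| Exponential cone [4], quantum relative entropy cone [8] | $\mathbf R_{\exp}$ | no |
| Universal barrier [20] of a bounded semialgebraic convex set, by [5] | $\mathbf R_{\rm an,exp}$ | no |

## 3. Product-form extrapolation

Fix an ordering of the variables. Write $M(y)=R(y)^TR(y)$, where $R(y)$ is upper triangular with positive diagonal. Define

$$
E(y)=\begin{bmatrix}R(y)^{-1}&y\\0&1\end{bmatrix},\qquad
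T(y,z)=E(y)^{-1}E(z)=\begin{bmatrix}R(y)R(z)^{-1}&R(y)(z-y)\\0&1\end{bmatrix}.
$$

The matrix $E(y)^{-1}$ is the upper triangular Cholesky factor of the quadratic form $(z,\zeta)\mapsto\|z-\zeta y\|_y^2+\zeta^2$. Thus it records the point $y$ together with its Hessian.

Let $T(\mu)=T(y(\mu),y(\mu/2))$. Along the central path we have the product form

$$
E(y(2^{-n}\mu))=E(y(\mu))\,T(\mu)\,T(\mu/2)\cdots T(2^{1-n}\mu). \tag{4}
$$

As an illustration, consider the SOCP of maximizing $-y_2$ subject to $y_1\ge0$ and $y_2\ge y_1^2$, with $f=-\ln y_1-\ln(y_2-y_1^2)$. Here

$$
y(\mu)=\begin{pmatrix}\sqrt{\mu/2}\\3\mu/2\end{pmatrix},\qquad
M(y(\mu))=\begin{bmatrix}6/\mu&-\sqrt2\,\mu^{-3/2}\\-\sqrt2\,\mu^{-3/2}&\mu^{-2}\end{bmatrix}.
$$

Strict complementarity fails, and the subdiagonal element of $L$ in $M=LDL^T$ grows like $\mu^{-1/2}$. However, $E(y(\mu))=\mathrm{diag}(\sqrt\mu,\mu,1)\,E(y(1))$, so all the factors $T(\mu)$ are equal.

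This suggests replacing every factor in (4) by the first one. Let $e$ be the last unit vector in $\mathbf R^{m+1}$. Given approximations $u$ and $u'$ to $y(\mu)$ and $y(\mu/2)$, we predict $y(2^{-n}\mu)$ by the point $p_n$ with

$$
\begin{pmatrix}p_n\\1\end{pmatrix}=E(u)\,T(u,u')^n\,e. \tag{5}
$$

Set

$$
K=13\nu\sqrt m,\qquad N_*=\lceil5\log_2K\rceil .
$$

We are given $\mu_0$ and a point with $\lambda(\cdot,\mu_0)\le1/4$. Iteration $k$ starts from a pair satisfying

$$
\lambda(u_k,\mu_k)\le2^{-8N_{k-1}},\qquad\lambda(u_k',\mu_k/2)\le2^{-8N_{k-1}}. \tag{6}
$$

We put $N_{-1}=N_*$ and obtain the first pair by short steps and Newton steps. An iteration then proceeds as follows.

1. *Predictor.* Try $N=2N_{k-1},\,N_{k-1},\,N_{k-1}/2,\ldots,N_*$ in turn. Compute $p=p_N$ and $p'=p_{N+1}$ from (5), using $u_k$ and $u_k'$. Accept the first $N$ for which both points lie in $\Omega$ and
$$
\lambda(p,2^{-N}\mu_k)\le2^{-N},\qquad\lambda(p',2^{-N-1}\mu_k)\le2^{-N}. \tag{7}
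$$
2. *Safeguard.* If no trial is accepted, put $N=N_*$ and compute points satisfying (7) by short steps and Newton steps.
3. *Corrector.* Put $N_k=N$ and $\mu_{k+1}=2^{-N}\mu_k$. Apply four Newton steps to each of $p$ and $p'$, and call the results $u_{k+1}$ and $u'_{k+1}$.

By (3), the corrected points satisfy $2\lambda\le2^{-16(N-1)}$. Hence (6) is preserved.

Let us count the work. Iteration $k$ makes $2+\log_2(N_{k-1}/N_k)$ trials. These numbers telescope, so the first $k$ iterations make at most $2k$ trials. A trial takes two factorizations and a corrector takes eight. Apart from initialization and safeguards, $k$ iterations therefore take at most $12k$ factorizations. A safeguard takes $O(\sqrt\nu N_*)$.

The predictor needs no further evaluations of the barrier. It can be computed by repeated squaring in $O(m^3\log N)$ operations. Alternatively, it can be computed with $O(N)$ triangular solves and multiplications by $R(u)$ and $R(u')$. The second way preserves sparsity, and for SOCP it can use the product-form factors of [9] directly.

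Since every $N_k$ is at least $N_*$, we obtain the following result, which does not require definability.

**Theorem 1.** *For every $\nu$-self-concordant barrier, the method reaches $\mu_k\le2^{-J}\mu_0$ after $O(\sqrt\nu\,(J+\log(2m\nu)))$ factorizations. The objective error at $u_k$ is then at most $2\nu\,2^{-J}\mu_0$.*

## 4. Analysis

We first show that a long step is accepted if the factors in (4) vary little over that step. We then show that definable factors vary little away from a bounded number of values of $\mu$.

### 4.1. Bounds on the factors

The first lemma extends to our bordered factors a comparison of Hessians found in [19, Lemma 4].

**Lemma 1.** *If $0<\mu'\le\mu$, then*

$$
\|T(y(\mu),y(\mu'))\|\le13\nu,\qquad\|T(y(\mu'),y(\mu))\|\le13\nu\,\mu/\mu'.
$$

*Proof.* Let $y=y(\mu)$, $z\in\Omega$, $r=\|z-y\|_y$ and $w=(y+z)/2$. Since $w-y=z-w$, (2) gives

$$
\frac r2-1\le(\nabla f(w)-\nabla f(y))^T(w-y)\le\nu+\frac{b^T(y-z)}{2\mu}.
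$$

By continuity, for all $z\in\bar\Omega$,

$$
\|z-y\|_y\le4\nu+b^T(y-z)/\mu. \tag{8}
$$

Let $y'=y(\mu')$. If $\|z-y'\|_{y'}\le1$, then $z\in\bar\Omega$ and $b^T(y-z)\le b^T(y'-z)\le\mu'\sqrt\nu$. Hence $\|z-y\|_y\le5\nu$.

If instead $\|z-y\|_y\le1$, then $b^T(y'-z)\le(\nu+\sqrt\nu)\mu$. Applying (8) at $\mu'$ gives $\|z-y'\|_{y'}\le6\nu\mu/\mu'$.

Each of the two matrices has the form $\begin{bmatrix}G&v\\0&1\end{bmatrix}$. We have shown that $\xi\mapsto G\xi+v$ maps the unit ball into the ball about the origin of radius $\varrho=5\nu$ or $\varrho=6\nu\mu/\mu'$, respectively. So $\|G\|\le\varrho$ and $\|v\|\le\varrho$, and the matrix has norm at most $2\varrho+1$. □

**Lemma 2.** *If $\lambda(u,\mu)$ and $\lambda(u',\mu/2)$ are at most $\rho\le1/(2K)$, then*

$$
\|T(y(\mu),u)-I\|\le K\rho,\qquad\|T(u,u')-T(\mu)\|\le3K^2\rho.
$$

*Proof.* Consider any $y\in\Omega$ and $z$ with $r=\|z-y\|_y\le1/10$. The matrix $W=R(z)R(y)^{-1}$ is the Cholesky factor of a matrix $I+X$, where $\|X\|\le2.4r$ by (1).

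Let $W_s$ be the Cholesky factor of $I+sX$, for $0\le s\le1$. The matrix $U=\dot W_sW_s^{-1}$ is upper triangular and satisfies $U+U^T=W_s^{-T}XW_s^{-1}$. Since $\|U\|_F\le\|U+U^T\|_F/\sqrt2$,

$$
\|\dot W_s\|_F\le\frac{\sqrt{1.24}}{0.76\sqrt2}\,\|X\|_F\le2.5\sqrt m\,r.
$$

Thus $\|W-I\|\le2.5\sqrt m\,r$. Also $\|W\|$ and $\|W^{-1}\|$ are at most $10/9$. It follows that both $T(y,z)$ and $T(z,y)$ are within $4\sqrt m\,r$ of $I$.

By (3), this applies with $r\le2\rho$ to the pairs $(y(\mu),u)$ and $(y(\mu/2),u')$. The first claim follows. The second follows from Lemma 1 and the identity

$$
T(u,u')=T(u,y(\mu))\,T(\mu)\,T(y(\mu/2),u').\qquad\square
$$

**Lemma 3.** *Let $N\ge N_*$ and $\lambda(u,\mu)\le2^{-4N}$. Let $S_0,\ldots,S_N$ be matrices with last row $e^T$ such that*

$$
\|S_j-T(2^{-j}\mu)\|\le4K^22^{-4N}.
$$

*For $n\in\{N,N+1\}$, define $p$ by $(p^T,1)^T=E(u)S_0\cdots S_{n-1}e$. Then $p\in\Omega$ and $\lambda(p,2^{-n}\mu)\le2^{-N}$.*

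*Proof.* Write $y_j=y(2^{-j}\mu)$, $T_j=T(y_j,y_{j+1})$ and $\eta=4K^22^{-4N}$. Since $N\ge N_*\ge19$, we have $K^5\le2^N$ and $32(N+2)\le2^N$.

By Lemma 1, every product of consecutive $T_j$ has norm at most $K$, whatever its length. Moreover,

$$
S_i\cdots S_{n-1}-T_i\cdots T_{n-1}=\sum_{j=i}^{n-1}T_i\cdots T_{j-1}\,(S_j-T_j)\,S_{j+1}\cdots S_{n-1}.
$$

Since $2Kn\eta\le1$, downward induction on $i$ shows that $\|S_i\cdots S_{n-1}\|\le2K$ and that the difference above has norm at most $2K^2n\eta$.

The scaled error of the prediction is

$$
\begin{pmatrix}R(y_n)(p-y_n)\\0\end{pmatrix}=T(y_n,y_0)\big[T(y_0,u)S_0\cdots S_{n-1}-T_0\cdots T_{n-1}\big]e.
$$

Lemmas 1 and 2 now give

$$
\|p-y_n\|_{y_n}\le K2^n\big(2K^22^{-4N}+2K^2n\eta\big)\le16K^5(N+2)2^{-3N}\le2^{-N-1}.
$$

The result follows from (1) and (3). □

**Corollary 1.** *A trial with step $N$ in iteration $k$ is accepted if $\|T(2^{-j}\mu_k)-T(\mu_k)\|\le2^{-4N}$ for $0\le j\le N$.*

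*Proof.* Since $N\le2N_{k-1}$, (6) lets us apply Lemma 2 with $\rho=2^{-4N}$. Then apply Lemma 3 with every $S_j$ equal to $T(u_k,u_k')$. □

### 4.2. Variation of the factors

For integers $j$, let

$$
\Delta_j=\|T(2^{-j-1}\mu_0)-T(2^{-j}\mu_0)\|.
$$

**Lemma 4.** *For every definable family there is a constant $C$ with the following property. For each problem in the family and each $\mu_0$, there is a set $B\subset\mathbf R$ of at most $C$ points, with $0\in B$, such that*

$$
\Delta_j\le C/d(j)\qquad\text{whenever } d(j):=\mathrm{dist}(j,B)>0.
$$

*If the structure is polynomially bounded, then also $\Delta_j\le C\,2^{-d(j)/n_0}$, for an integer $n_0\ge1$ depending only on the family.*

*Proof.* The central path, the Hessian and its Cholesky factor are each specified uniquely by first-order formulas. Hence each entry $h_\theta(\mu)$ of $T(\mu)$ is definable in $(\theta,\mu)$. By Lemma 1, $|h_\theta|\le K$. Put

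$$
g_\theta(\mu)=h_\theta(\mu/2)-h_\theta(\mu).
$$

Apply uniform monotonicity to these functions. Let $B$ consist of $0$ and the numbers $\log_2(\mu_0/\mu)$, where $\mu$ ranges over all the dividing points.

Fix an entry and write $g_i=g_\theta(2^{-i}\mu_0)$. For $|i-j|<d(j)$, the numbers $g_i$ have one sign and $|g_i|$ is monotone. So there are $\lceil d(j)\rceil$ consecutive indices, starting or ending at $j$, for which $|g_i|\ge|g_j|$. The sum of these $g_i$ telescopes and has absolute value at most $2K$. Hence $|g_j|\le2K/d(j)$, which proves the first claim.

Now let the structure be polynomially bounded. We claim that, for some $\sigma>1$, there is no pair $(\theta,a)$ with $g_\theta(a)\ne0$ and

$$
\tfrac12\le g_\theta(\mu)/g_\theta(a)\le2\qquad\text{for all }\mu\in[a/\sigma,a]. \tag{9}
$$

Otherwise, definable choice gives such a pair $(\theta(\sigma),a(\sigma))$ as a definable function of $\sigma>1$. The function

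$$
v(\sigma)=\frac{h_{\theta(\sigma)}(a(\sigma)/\sigma)-h_{\theta(\sigma)}(a(\sigma))}{g_{\theta(\sigma)}(a(\sigma))}
$$

is then definable. Telescoping and (9) give $n/2\le v(2^n)\le2n$ for all integers $n\ge1$. By monotonicity, $v$ is eventually continuous and strictly increasing to infinity. Its inverse is definable and satisfies $v^{-1}(2n)\ge2^n$ for large $n$. This contradicts polynomial boundedness.

Choose $n_0$ so that $\sigma=2^{n_0}$ has the claimed property for every entry. Suppose $g_j\ne0$, and move from $j$ in the direction in which $|g_i|$ increases. As long as $|i-j|<d(j)$, the value $|g_i|$ at least doubles every $n_0$ indices. This gives at least $d(j)/n_0-1$ doublings. Since $|g_i|\le2K$, we obtain $|g_j|\le4K2^{-d(j)/n_0}$. □

### 4.3. Convergence of the method

Let $j_k=\log_2(\mu_0/\mu_k)$ and $d_k=d(j_k)$, so that $j_{k+1}=j_k+N_k$. In a general structure, put

$$
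\varphi(d)=\tfrac15\log_2d.
$$

In a polynomially bounded structure, put instead

$$
\varphi(d)=\kappa d,\qquad\kappa=\frac1{10n_0}.
$$

**Lemma 5.** *There is a constant $d_*$, depending only on the family, such that if $d_k\ge d_*$, then iteration $k$ does not use the safeguard and*

$$
N_k\ge\min\{2N_{k-1},\,\varphi(d_k)/2\}.
$$

*Proof.* Take $d_*$ so large that $\varphi$ is 1-Lipschitz on $[d_*,\infty)$ and satisfies $N_*\le\varphi(d)\le d/2$ there.

Let $d=d_k$ and $N\le\varphi(d)$. Every index from $j_k$ to $j_k+N$ is at distance at least $d/2$ from $B$. By Lemma 4, the sum $\Delta_{j_k}+\cdots+\Delta_{j_k+N-1}$ is at most $2C\varphi(d)/d$ in the general case, and at most $C\kappa d\,2^{-5\kappa d}$ in the polynomially bounded case. If $d_*$ is large enough, the respective bound is at most $2^{-4\varphi(d)}\le2^{-4N}$.

By Corollary 1, any trial with $N\le\varphi(d)$ is accepted. The claim follows because the trials start at $2N_{k-1}$ and are successively halved. □

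Call iteration $k$ *far* if $d_k\ge d_*$. Call a far iteration *long* if $N_k\ge\varphi(d_k)/2$. Lemma 5 has two consequences.

(a) A far iteration that is not long has $N_k=2N_{k-1}$ and $N_k<d_k/4$.

(b) If iteration $k$ is long and iteration $k+1$ is far, then iteration $k+1$ is long. Indeed, $\varphi(d_{k+1})/2\le(\varphi(d_k)+N_k)/2\le2N_k$.

We can now prove the main theorem.

**Theorem 2.** *Let $(D)$ have a nonempty bounded optimal set and a definable self-concordant barrier. Let $\varepsilon_k$ be the objective error at $u_k$. Then the safeguard is used finitely often, the first $k$ iterations take at most $12k+O(1)$ factorizations, and*

$$
\varepsilon_{k+1}=O\!\left(\frac{\varepsilon_k}{(\log(1/\varepsilon_k))^{1/10}}\right).
$$

*If the structure is polynomially bounded, then $\varepsilon_{k+1}=O(\varepsilon_k^{1+\alpha})$ for some $\alpha>0$. The same $\alpha$ serves for all problems in a definable family.*

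*Proof.* A single problem is a definable family. Since $B$ is finite and $j_k\to\infty$, all iterations from some $k_0$ on are far, and $d_k=\log_2(1/\mu_k)+O(1)$. This proves the statements about the safeguard and the work.

Suppose that no iteration $k\ge k_0$ is long. By (a), the steps keep doubling, so $d_k\le d_{k_0}+N_k$. Together with $N_k<d_k/4$, this bounds $N_k$, a contradiction. By (b), all sufficiently late iterations are therefore long, and

$$
\mu_{k+1}\le2^{-\varphi(d_k)/2}\mu_k.
$$

This gives both rates with $\mu_k$ in place of $\varepsilon_k$, where $\alpha=\kappa/2$.

It remains to show that $\varepsilon_k=\Theta(\mu_k)$. We know that $\varepsilon_k\le2\nu\mu_k$. Suppose $\|\nabla f(u_k)\|^*_{u_k}\le1/4$. Then $f$ has a minimizer $y_c$ [18], and (3) with $b=0$ gives $\|u_k-y_c\|_{y_c}\le1/2$. The unit ellipsoid about $y_c$ lies in $\bar\Omega$, so $\varepsilon_k\ge\|b\|^*_{y_c}/2$. This is impossible for large $k$. Hence, using the unit ellipsoid about $u_k$, we have for large $k$

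$$
\varepsilon_k\ge\|b\|^*_{u_k}\ge\mu_k\big(\tfrac14-\lambda(u_k,\mu_k)\big)\ge\mu_k/8.\qquad\square
$$

The value of $\mu$ at which this final regime begins depends on the data. The next theorem shows that the total work can nevertheless be bounded independently of the data.

**Theorem 3.** *For every definable family there is a constant $C'$ such that, for every problem in the family, every $\mu_0$ and every $J\ge2$, the method reaches $\mu_k\le2^{-J}\mu_0$ within*

$$
250\,\frac J{\log_2J}+C'
$$

*factorizations. If the structure is polynomially bounded, $C'\log_2J$ factorizations suffice.*

*Proof.* We count the iterations with $j_k<J$. All implied constants depend only on the family.

The $j_k$ are distinct integers, so at most $|B|(2d_*+1)=O(1)$ iterations are not far. Only these can use the safeguard. Thus initialization and safeguards take $O(1)$ factorizations, and the far iterations form $O(1)$ consecutive runs.

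Since $0\in B$, we have $d_k\le J$. By (a) and (b), each run contains at most $\log_2J$ iterations that are not long.

In the general case, $O(\sqrt J)$ iterations have $d_k<\sqrt J$. Every other long iteration has $N_k\ge(\log_2J)/20$. The number of iterations is therefore at most $20J/\log_2J+O(\sqrt J)$. Multiplying by 12 gives the first bound.

In the polynomially bounded case, consider the long iterations with $2^i\le d_k<2^{i+1}$. Their indices $j_k$ lie in $|B|$ intervals of length $2^{i+2}$ and are at least $\kappa2^{i-1}$ apart. There are at most $|B|(8/\kappa+1)$ of them. Summing over $0\le i\le\log_2J$ gives the second bound. □

### 4.4. Exponential cones

The bound $J/\log J$ can be improved for barriers of the form

$$
f(y)=-\sum_i\ln P_i\big(y,\ln\ell_1(y),\ldots,\ln\ell_s(y)\big). \tag{10}
$$

Here the $P_i$ are polynomials, the $\ell_j$ are affine, and $\Omega$ is a connected component of the set where all the $\ell_j$ and $P_i$ are positive. This form covers problems over products of symmetric cones and exponential cones. The *format* of (10) consists of $m$, $\nu$, $s$, and the number and degrees of the $P_i$.

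We use a theorem of Khovanskii [12]. Consider a subset of $\mathbf R^n$ defined by a fixed number of equations and strict inequalities, each polynomial of degree at most $\beta\ge1$ in $x_1,\ldots,x_n,e^{x_1},\ldots,e^{x_n}$. It has $O(\beta^D)$ connected components, where $D$ and the implied constant depend only on $n$ and the number of conditions.

**Lemma 6.** *For a barrier (10), let $h(t)$ be an entry of $T(2^{-t}\mu_0)$, $t\in\mathbf R$. For $N\ge1$, the derivative $h^{(N)}$ either vanishes identically or has $O(N^D)$ zeros. The exponent $D$ and the constant depend only on the format.*

*Proof.* Let $\mu=2^{-t}\mu_0$. Let $x(t)$ list $1/\mu$ and the following quantities at each of $y(\mu)$ and $y(\mu/2)$: the point, the numbers $\ln\ell_j$, $1/\ell_j$ and $1/P_i$, and the entries of $R$ and $R^{-1}$. The function $h$ and the partial derivatives of $f$ at both points are polynomials in $x$.

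At both points we have $\dot y=(\ln2)M^{-1}\nabla f(y)$. Also $\dot R=UR$, where $U$ is the upper triangular matrix with $U+U^T=R^{-T}\dot MR^{-1}$. Hence $x$ solves a polynomial differential equation of bounded degree. So $h^{(N)}$ is analytic in $t$ and is a polynomial of degree $O(N)$ in $x$.

Consider the equations that define $x$, together with positivity of $1/\mu$, the $P_i$ and the diagonal of $R$. They form a system of the type in Khovanskii's theorem. The solutions for which both points lie in $\Omega$ form an open and closed subset of the solution set. This subset is the curve $x(t)$, and the coordinate $1/\mu$ parametrizes it homeomorphically. After the equation $h^{(N)}=0$ is added, each isolated zero is therefore a connected component. □

We modify the method by using a fixed step $N\ge N_*$ throughout, so that $j_k=kN$. For $k\ge N-1$, interpolate the last $N$ matrices $T(u_i,u_i')$ at the nodes $iN$ by a matrix polynomial of degree less than $N$. Let $S_l$ be its value at $j_k+l$, and predict as in Lemma 3. If $k<N-1$, or if the prediction is infeasible or fails (7), use the safeguard with step $N$. The corrector is unchanged.

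The interpolation costs $O(N^2m^2)$ operations per iteration. So this variant saves factorizations at the price of other arithmetic.

**Theorem 4.** *For every format there are $\delta>0$ and $C''$ with the following property. For all problems with a self-concordant barrier (10) of that format and all $J\ge1$, the modified method with $N=\max\{N_*,\lceil J^\delta\rceil\}$ reduces $\mu$ by a factor $2^J$ within $C''J^{1-\delta}$ factorizations.*

*Proof.* Constant entries $h$ have no interpolation error. A nonconstant entry is bounded on $\mathbf R$, so none of its derivatives vanishes identically. Let $Z$ consist of $0$ and the zeros of $h^{(N)}$ and $h^{(N+1)}$ for all nonconstant entries. By Lemma 6, $|Z|=O(N^D)$.

Suppose $\mathrm{dist}(j_k,Z)>130N^2$, and let $|\xi-j_k|\le N^2$. On an interval of length $128N^2$ on one side of $\xi$, the function $h^{(N)}$ has constant sign and absolute value at least $|h^{(N)}(\xi)|$. The $N$th difference of $h$ with spacing $128N$ on this interval has absolute value at most $2^NK$. Hence

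$$
|h^{(N)}(\xi)|\le K(64N)^{-N}.
$$

With exact data, the interpolation error on $[j_k,j_k+N]$ is therefore at most $N^N\max|h^{(N)}|\le K2^{-6N}$ in each entry. On that interval, the absolute values of the Lagrange basis polynomials sum to at most $2^N$. By (6) and Lemma 2,

$$
\|S_l-T(2^{-l}\mu_k)\|\le(m+1)K2^{-6N}+3K^22^{-7N}\le4K^22^{-4N}.
$$

By Lemma 3, the prediction is accepted.

Only $O(N^{D+1})$ iterations start within $130N^2$ of $Z$, and each takes $O(N)$ factorizations. The total is $O(J/N+N^{D+2})$. Taking $\delta=1/(D+3)$ completes the proof. □

## 5. Examples of slow convergence

Theorem 2 gives an order greater than one only in polynomially bounded structures, and that order depends on the family. We now show that both restrictions are unavoidable for methods that treat the barrier as a black box.

Fix $r\ge2$. A *barrier method of order $r$* is a deterministic rule that is given $b$, $\nu$ and the point $y(1)$, and then queries points one at a time. It learns whether each point lies in $\Omega$. If it does, the method also learns $f$ and its derivatives up to order $r$ there. Any point that the method outputs counts as a query. The methods above have this form with $r=2$.

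Let $\epsilon(k)$ be the smallest objective error at a point of $\Omega$ among the starting point and the first $k$ queries.

**Theorem 5.** *For every barrier method of order $r$, there are problems on bounded sets in $\mathbf R^2$, with $\nu=5$, that have the following properties for some constant $A$ and all $k\ge1$.*

*(i) For some barrier definable in $\mathbf R_{\rm an,exp}$, we have $\epsilon(k)\ge\exp(-Ak^2\ln(k+1))$.*

*(ii) For each $\rho>1$ and some barrier definable in $\mathbf R_{\rm an}$, we have $\epsilon(k)\ge\exp(-A\rho^k)$.*

*Proof.* We use a resisting oracle in the sense of [17].

*The barriers.* We maximize $-z$ over the closure of

$$
\Omega_p=\{(x,z):\ 0<z<e^{-1},\ |x-p(z)|<\sqrt z\,\},\qquad p(z)=a+\sqrt z\,g(w(z)).
$$

In case (i), $w(z)=1/\ln(1/z)$. In case (ii), $w(z)=z^{1/q}$ for a large even integer $q$. The function $g$ is holomorphic on $|w|<2$, real on the real axis, and bounded by a small constant $c\le1/2$. The barrier is

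$$
f_p=-\ln(\sqrt z+p-x)-\ln(\sqrt z-p+x)-2\ln z-\ln(e^{-1}-z).
$$

Its gradient is definable in the required structure.

The operator $z\,d/dz$ equals $w^2\,d/dw$ in case (i) and $(w/q)\,d/dw$ in case (ii). By Cauchy's estimates, a small absolute constant $c$ ensures $|p^{(i)}(z)|\le z^{1/2-i}/20$ for $i=2,3$. The functions $\psi=\sqrt z\pm p$ are then concave and satisfy $|\psi'''|\le-3\psi''/z$.

This is a familiar sufficient condition for self-concordance of $-\ln(\psi\mp x)-\ln z$ [20], and we verify it briefly. Put $\chi=\psi\mp x$. In a given direction, let

$$
\xi_1=|d\chi|/\chi,\qquad \xi_2=|dz|/z,\qquad \xi_3^2=-\psi''dz^2/\chi.
$$

The second differential is $\xi_1^2+\xi_2^2+\xi_3^2$. When this equals one, the third differential has absolute value at most

$$
2\xi_1^3+2\xi_2^3+3(\xi_1+\xi_2)\xi_3^2=3(\xi_1+\xi_2)-(\xi_1+\xi_2)^3\le2.
$$

So $f_p$ is self-concordant. It is a sum of five negative logarithms of concave functions, so it is a barrier with $\nu=5$.

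*Interpolation.* Call $\ln(1/z)$ the depth of a point. We construct functions $p_0=0,p_1,\ldots$ and increasing thresholds $\Lambda_0,\Lambda_1,\ldots$. At stage $j$ we record at most one value of $z$, of depth at most $\Lambda_j$. At stage $0$ we record the $z$-coordinate of $y(1)$ for $p=0$, and we let $\Lambda_0$ be its depth.

At stage $k$, regard $z^{-1/2}$ as a function of $w$. Let $I_k$ be its Hermite interpolant at the values recorded so far, each with multiplicity $r+1$. There are at most $n=(r+1)k$ conditions. We claim that $|I_k|\le H_k$ on $|w|\le2$, where

$$
H_k=e^{\Lambda_{k-1}/2}\times\begin{cases}(6\Lambda_{k-1}^2)^n&\text{in case (i)},\\[3pt]2^q\,6^n\exp\big(\frac{r+1}q\sum_{j<k}\Lambda_j\big)&\text{in case (ii)}.\end{cases} \tag{11}
$$

The $l$th Newton basis polynomial is at most $3^l$ on this disk, so it suffices to bound the divided differences.

In case (i), the function is $e^{1/(2w)}$. On a disk of radius $\xi^2/2$ about a point $\xi\in[1/\Lambda_{k-1},1]$, it is bounded by $e^{(\Lambda_{k-1}+1)/2}$. By Cauchy's estimate, a divided difference of order $l$ has absolute value at most $e^{(\Lambda_{k-1}+1)/2}(2\Lambda_{k-1}^2)^l$.

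In case (ii), the function is $w^{-q/2}$. The divided difference of $1/(w-\zeta)$ at $w_0,\ldots,w_l$ is $(-1)^l/\prod_i(w_i-\zeta)$. Compare the coefficients of $\zeta^{q/2-1}$. This shows that the divided difference of $w^{-q/2}$ has absolute value at most $2^{l+q}e^{\Lambda_{k-1}/2}/\prod_iw_i$.

Summing over $l<n$ proves the claim in both cases.

*The answers.* Define

$$
\delta_k=\frac{c\,2^{-k}}{H_k},\qquad e^{-\Lambda_k/2}=\frac{\delta_k}4,\qquad\pi_k(z)=\delta_k\big(1-\sqrt z\,I_k(w(z))\big).
$$

The function $\pi_k$ and its first $r$ derivatives vanish at every previously recorded value. Adding $\pm\pi_k$ to $p$ changes $g$ by at most $c2^{-k}$. Let $(x,z)$ be the $k$th query.

- If $z\notin(0,e^{-1})$, put $p_k=p_{k-1}$ and answer "outside."
- If its depth is at most $\Lambda_k$, put $p_k=p_{k-1}$, answer according to $f_{p_k}$, and record $z$.
- Otherwise, answer "outside" and put $p_k=p_{k-1}\pm\pi_k$, with the sign chosen so that $|x-p_k(z)|\ge|\pi_k(z)|$.

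The $p_k$ converge to an admissible function $p$. Answers of the first two kinds are correct for $p$, and the starting point is still $y(1)$.

For an answer of the third kind, we have $\sqrt z<\delta_k/4$, so $\pi_k(z)\ge7\delta_k/8$. For $l>k$ we have $H_l\ge e^{\Lambda_k/2}$, and hence

$$
\sum_{l>k}|\pi_l(z)|\le\sum_{l>k}2c\,2^{-l}e^{-\Lambda_k/2}\le\delta_k/4.
$$

Therefore $|x-p(z)|\ge5\delta_k/8>\sqrt z$, and this answer is also correct. We conclude that $\epsilon(k)\ge e^{-\Lambda_k}$ on the single problem defined by $p$.

*Growth of the thresholds.* In case (i), (11) gives

$$
\Lambda_k\le\Lambda_{k-1}+O(k\ln(2\Lambda_{k-1})).
$$

Induction yields $\Lambda_k\le Ak^2\ln(k+1)$ for a sufficiently large $A$. In case (ii),

$$
\Lambda_k\le\Lambda_{k-1}+\frac{2(r+1)}q\sum_{j<k}\Lambda_j+O(k+q).
$$

Choose $q>2(r+1)\rho/(\rho-1)^2$. Induction then yields $\Lambda_k\le A\rho^k$ for a sufficiently large $A$. □

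Part (ii) shows that the $\log\log(1/\varepsilon)$ dependence in the polynomially bounded case is optimal for barrier methods. Part (i) shows that the same dependence cannot hold for all definable barriers. For that larger class, we do not know the optimal count between $\sqrt{J/\log J}$ and $J/\log J$.
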